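# On the Value of the Projector in the LQG Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fallah, Toso and Anderson showed that the linear quadratic Gaussian (LQG) cost becomes gradient dominated when history policies are confined to the row space of the unrolled Kalman filter. Their model-free method receives the projector onto this space as side information, and its rate depends on a closed-loop reachability margin. We ask what this side information is worth. If the projector is known to accuracy $\varepsilon$ and the optimal loop has margin $\lambda$, we show that the optimal regret over $T$ steps is of order

$$
\frac{\log(1+\lambda\sqrt T)}{\lambda}+\min\{\varepsilon^2T,\sqrt T\}.
$$

The upper and lower bounds match up to constants independent of $T$, $\lambda$ and $\varepsilon$. They hold on a fixed neighborhood of any plant satisfying generic conditions, which allow $\lambda=0$. With $n_u$ inputs and $n_x$ states, all of the projector's value lies in $n_un_x$ numbers, and no smooth summary with fewer components improves on $\sqrt T$. With one input, it is enough to know the poles of the Kalman filter.

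## I. Introduction

Policy gradient (PG) methods solve the linear quadratic regulator (LQR) problem globally because its cost is gradient dominated [1]. With noisy partial observations, this property fails for the usual dynamic controllers [2], although at full order they have no spurious local minima [3]. For policies acting on the last $p$ inputs and outputs, Sadamoto and Tanaka [4] prove convergence to approximate stationary points. Fallah, Toso and Anderson [5] recover gradient domination, up to a truncation error, by allowing only gains $\tilde K=KS_p$, where $S_p$ is the Kalman filter unrolled over $p$ steps. Their model-free algorithm is handed the projector $\Pi_p=S_p^\dagger S_p$. Their guarantees also require the innovations to reach every direction of the closed-loop state.

The projector is a function of the unknown plant. How much of the difficulty of learning does it remove, and how accurately must it be known? The exact cost oracle of [5] does not account for the price of data, so we pose these questions in terms of regret along one trajectory.

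Side information is best understood under state feedback. Without it the optimal regret is $\sqrt T$ [6], because optimal feedback hides parameters on which it depends [7]. Knowing $B$ gives polylogarithmic regret, as does knowing $A$ when the optimal gain is nondegenerate [8], [9]. Lee, Rantzer and Matni [10] prove upper bounds when a basis for $(A,B)$ is known approximately. Liu [11] characterizes the boundary between logarithmic and square-root regret at a fixed structured plant; see also [12].

Under partial observation, naive exploration gives $\tilde O(\sqrt T)$ regret [13], and polylogarithmic regret is possible against persistently exciting policies [14]. Ziemann and Sandberg [15] prove $\sqrt T$ lower bounds for a class of plants, and Liu [16] determines minimax rates on fixed parameter sets. The rates $\log T$ and $\sqrt T$ are therefore familiar, and so is the idea that model structure can restore closed-loop identifiability [17]. In this work, we determine the entire transition between these rates for the projector, with both the accuracy and the excitation allowed to vanish at arbitrary speeds.

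**Contributions.**

- We give an algorithm with the regret stated in the abstract (Theorem 1). It knows neither $T$ nor $\lambda$. The two terms add, so poor reachability does not amplify the error in the projector.
- We prove a matching lower bound around each plant, uniformly as reachability is lost (Theorem 2).
- We show that $n_un_x$ real numbers are necessary and sufficient for logarithmic regret, and that the input block of the projector supplies them (Theorem 3).

**Table I. Regret with side information.**

| Work | Partial obs. | Side information | Variable accuracy | Guarantee |
|---|---|---|---|---|
| [8], [9] | ✗ | $A$ or $B$ | ✗ | upper bounds; one hard family |
| [10] | ✗ | basis for $(A,B)$ | ✓ | upper bounds |
| [11] | ✗ | model structure | ✗ | optimal order in $T$ |
| [16] | ✓ | fixed parameter set | ✗ | minimax rates in $T$ |
| **This work** | ✓ | projector $\Pi_p$ | ✓ | optimal order in $T,\lambda,\varepsilon$ |

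**Notation.** We write $n=n_x$ and $\mathcal C(A,B)=[B\ AB\ \cdots\ A^{n-1}B]$. For a matrix $S$ with $n$ rows, $\underline\sigma(S)=\min_{\|f\|=1}\|f^\top S\|$. Tuples of matrices carry the Euclidean norm. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on the nominal plant, the cost weights, $p$ and the hint map defined below. The constant $\rho\in(0,1)$ has the same dependence.

## II. Problem Formulation

Consider the system

$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,
$$

with independent white Gaussian noises of covariances $W,V\succ0$. The plant $\theta=(A,B,C,W,V)$ is unknown. The stage cost is $y_t^\top Qy_t+u_t^\top Ru_t$, with $Q,R\succ0$ known.

As in [5], let $P$ and $\tilde\Sigma$ be the stabilizing solutions of the control and filter Riccati equations, and set

$$
\begin{aligned}
&H=R+B^\top PB, && K^\star=-H^{-1}B^\top PA, && M=A+BK^\star,\\
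&\Sigma_e=C\tilde\Sigma C^\top+V, && L=\tilde\Sigma C^\top\Sigma_e^{-1}, && \Sigma_\nu=L\Sigma_eL^\top,\\
&\tilde A=(I-LC)A, && \tilde B=(I-LC)B, && F=\tilde A+\tilde BK^\star .
\end{aligned}
$$

Here $F$ is the state matrix of the optimal controller. With $\Omega=\tilde\Sigma^{-1}+C^\top V^{-1}C$ we have $(I-LC)\tilde\Sigma=\Omega^{-1}$, so we may define

$$
\Theta=C(I-LC)^{-1}=\Sigma_eL^\top\Omega,\qquad \Upsilon=(I-LC)^{-1}=I+L\Theta .
$$

We take $x_0\sim\mathcal N(0,\tilde\Sigma)$. The Kalman filter and predictor are then

$$
\hat x_t=s_t+Ly_t,\qquad s_{t+1}=\tilde A\hat x_t+\tilde Bu_t,\qquad \hat y_t=\Theta s_t,\qquad s_0=0. \tag{1}
$$

Under any causal policy, the innovation $e_t=y_t-\hat y_t$ is $\mathcal N(0,\Sigma_e)$ and independent of the past. In terms of the control error $\tilde u_t=u_t-K^\star\hat x_t$,

$$
\hat x_t=\sum_{j=0}^{t}M^jLe_{t-j}+\sum_{j<t}M^{t-1-j}B\tilde u_j . \tag{2}
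$$

**Assumption 1.** At the nominal plant $\theta_0$, the pair $(A,B)$ is controllable, $(A,C)$ is observable, $A$ is invertible, and $\tilde A$ and $F$ have no common eigenvalue.

This holds for almost every plant (Remark 1). It implies that $P$, $\tilde A$, $M=(I+BR^{-1}B^\top P)^{-1}A$ and $F$ are invertible. The pair $(\tilde A,\tilde B)$ is controllable, since an uncontrollable eigenvalue would be shared with $F$. The pair $(\tilde A,\Theta)$ is observable, since $\Theta\tilde A=CA$ and $\tilde A=A-LCA$.

The true plant lies in a known closed ball $\mathcal U$ around $\theta_0$. Its radius $r$ is sufficiently small but fixed.

### A. Reachability and Regret

The gradient domination constant in [5] involves the smallest singular value of the closed-loop covariance. At the optimal gain, this is the *reachability margin*

$$
\lambda(\theta)=\underline\sigma\Big(\sum_{j\ge0}M^j\Sigma_\nu (M^\top)^j\Big).
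$$

**Lemma 1.** *On $\mathcal U$, we have $\|f^\top M^jL\|\lesssim\rho^j\|f^\top\mathcal C(M,L)\|$ for all $f$ and $j$, and*

$$
\sqrt\lambda\asymp\underline\sigma(\mathcal C(M,L))\asymp\underline\sigma(\mathcal C(F,L)).
$$

*Proof.* By Cayley–Hamilton, $f^\top M^jL$ satisfies a recurrence of order $n$. Its companion matrix ranges over a compact set of Schur matrices, whose powers decay uniformly. This gives the first claim and hence the first equivalence. Since $F=M-L(CM)$, the two controllability matrices differ by a bounded block triangular right factor with identity diagonal. This gives the second. ∎

Let $J^\star$ be the optimal average cost of the true plant, and define

$$
\mathrm{Reg}_T=\mathbb E\sum_{t<T}\big(y_t^\top Qy_t+u_t^\top Ru_t-J^\star\big),\qquad 
\mathcal D_T=\mathbb E\sum_{t<T}\|\tilde u_t\|^2 .
$$

**Lemma 2.** *There are constants $c_1,c_2>0$ such that, for every causal policy, every $\theta\in\mathcal U$ and every $T\ge n$,*

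$$
c_1\mathcal D_T-c_2\le \mathrm{Reg}_T\le c_2(\mathcal D_T+1).
$$

*Proof.* We may assume that the inputs are square integrable, since otherwise both quantities are infinite. With $m_t=\mathbb E\,\hat x_t^\top P\hat x_t$, completion of squares gives

$$
\mathrm{Reg}_T=\mathbb E\sum_{t<T}\tilde u_t^\top H\tilde u_t+m_0-m_T. \tag{3}
$$

This proves the upper bound.

By observability, $\hat x_t$ is a linear function of $e_t$ and the previous $n$ inputs, outputs and innovations. Hence $m_t\le c(\mathrm{Reg}_t-\mathrm{Reg}_{t-n})+c'$ for some constants $c,c'>0$. Since $\mathrm{Reg}_t\ge-m_t$, we obtain $(1+c)\mathrm{Reg}_t\ge c\,\mathrm{Reg}_{t-n}-c'$. Induction gives $\mathrm{Reg}_t\ge-\max\{c',nJ^\star\}$ for all $t$. Therefore $m_T\le c\,\mathrm{Reg}_T+O(1)$, and (3) gives the lower bound. ∎

### B. The History Representation as Side Information

Fix $p>n$. Unrolling (1) gives the matrix $S_p=[\mathcal F_{u,p}\ \mathcal F_{y,p}]$ of [5], where

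$$
\mathcal F_{u,p}=[\tilde B\ \cdots\ \tilde A^{p-1}\tilde B],\qquad 
\mathcal F_{y,p}=[L\ \cdots\ \tilde A^{p-1}L].
$$

Both $S_p$ and $\mathcal F_{u,p}$ have full row rank. Thus $\Pi_p=S_p^\dagger S_p$ and $\Pi_p^u=\mathcal F_{u,p}^\dagger\mathcal F_{u,p}$ are smooth on $\mathcal U$.

**Definition 1.** A *hint* is a smooth map $h$ from $\mathcal U$ to a Euclidean space. Before time $0$, the learner receives $\varepsilon\ge0$ and an arbitrary $\hat h$ with $\|\hat h-h(\theta)\|\le\varepsilon$. It chooses $u_t$ from these data, $y_0,\dots,y_t$ and an independent random seed. The hint is *adequate* if for all $\theta,\theta'\in\mathcal U$ some matrix $G$ satisfies

$$
\|G\tilde A-\tilde A'G\|+\|G\tilde B-\tilde B'\|\lesssim\|h(\theta)-h(\theta')\| . \tag{4}
$$

We compare plants in a basis tied to the controller in use. Given $\bar\theta\in\mathcal U$, write $\bar F,\bar K,\bar B,\bar L$ for its matrices $F,K^\star,\tilde B,L$. For $\theta\in\mathcal U$, consider the Sylvester equation of observer theory [18]:

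$$
U\bar F-\tilde AU=\tilde B\bar K . \tag{5}
$$

By Assumption 1 it has a unique solution, smooth in $(\theta,\bar\theta)$. The solution is $I$ when $\theta=\bar\theta$, so $U=I+O(r)$. We *align* $\theta$ with $\bar\theta$ by the change of basis $x\mapsto U^{-1}x$. In the aligned basis,

$$
\tilde A=\bar F-\tilde B\bar K . \tag{6}
$$

**Lemma 3 (Adequate hints).** *The following hints are adequate:*

1. *the projectors $\Pi_p$ and $\Pi^u_p$;*
2. *the $n_x\times n_u$ matrix $\tilde B$, after alignment with $\theta_0$;*
3. *the coefficients of the characteristic polynomial of $\tilde A$, if $n_u=1$.*

*If $h$ is adequate and $\theta,\theta'$ are aligned with the same $\bar\theta$, then $\|\tilde B-\tilde B'\|\lesssim\|h(\theta)-h(\theta')\|$.*

*Proof.* For item 1 we use the shift argument of realization theory [19]. Let $S$ be $S_p$ or $\mathcal F_{u,p}$, let $\Pi=S^\dagger S$, and take $G=S'S^\dagger$. Then $GS-S'=S'(\Pi-\Pi')$, so

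$$
G\tilde A^j\tilde B-\tilde A'^j\tilde B'=O(\|\Pi-\Pi'\|),\qquad 0\le j\le n.
$$

The same bound follows for $(G\tilde A-\tilde A'G)\,\mathcal C(\tilde A,\tilde B)$, and controllability gives (4).

For item 2, take $G=U'U^{-1}$ and use (6). For item 3, take $G=\mathcal C(\tilde A',\tilde B')\,\mathcal C(\tilde A,\tilde B)^{-1}$ and compare the two companion matrices.

For the last claim, work in the original bases and put $\epsilon=\|h(\theta)-h(\theta')\|$. By (4), $GU$ solves the primed version of (5) up to $O(\epsilon)$. Hence $G=U'U^{-1}+O(\epsilon)$, and (4) gives $U^{-1}\tilde B-U'^{-1}\tilde B'=O(\epsilon)$. ∎

## III. Regret Analysis

An *experiment* $(\bar\theta,\sigma)$ applies the optimal controller of $\bar\theta\in\mathcal U$ with probing amplitude $\sigma\in[0,1]$:

$$
u_t=\bar K\xi_t+\sigma\eta_t,\qquad 
\xi_{t+1}=\bar F\xi_t+\sigma\bar B\eta_t+\bar Ly_{t+1}. \tag{7}
$$

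The $\eta_t$ are independent standard Gaussian vectors. Put $o_t=(y_t,u_{t-1},\eta_{t-1})$ and $\chi_t=(x_t,\xi_t,o_t)$.

The process $\chi$ is a linear system driven by white Gaussian noise. By the separation principle, its state matrix $\mathcal A$ is Schur when $\theta=\bar\theta=\theta_0$. For small $r$, all such matrices are therefore contractions in one common norm. In particular, $\chi_t$ and $\hat x_t$ have bounded fourth moments under any causal switching between experiments.

Let $\gamma(\theta)$ collect the stationary autocovariances $\mathbb E[o_{t+j}o_t^\top]$ for $0\le j<2\dim\chi$, in the given experiment.

To measure errors, write $q(\theta)=(\tilde A,\tilde B,L,\Theta)$ and $G\cdot q=(G\tilde AG^{-1},G\tilde B,GL,\Theta G^{-1})$, and set

$$
\Delta(\theta,\theta')=\min_{\|G-I\|\le1/2}\|q(\theta)-G\cdot q(\theta')\| .
$$

Since $(A,B,C)=(\Upsilon\tilde A,\Upsilon\tilde B,\Theta\Upsilon^{-1})$, both $K^\star$ and $\mathcal C(M,L)$ are smooth functions of $q$. Lemma 1 thus gives

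$$
\lambda(\theta)\lesssim\lambda(\theta')+\Delta(\theta,\theta')^2 . \tag{8}
$$

The next lemma is the main step. The error in the hint appears in it without a factor $\lambda^{-1/2}$.

**Lemma 4 (Identification).** *Fix an experiment $(\bar\theta,\sigma)$ and an adequate hint $h$. For $\theta,\theta'\in\mathcal U$, let $\delta=\|\gamma(\theta)-\gamma(\theta')\|$. Then*

$$
\Delta(\theta,\theta')\lesssim\min\Big\{\frac{\delta}{\sigma},\ \frac{\delta}{\sqrt{\lambda(\bar\theta)}}+\|h(\theta)-h(\theta')\|\Big\},
$$

*where a fraction with zero denominator is read as $+\infty$.*

*Proof.* **Step 1: compare the residuals.** The difference of the two autocovariance sequences satisfies the recurrence with characteristic polynomial $\det(zI-\mathcal A)\det(zI-\mathcal A')$. As in Lemma 1, it is $O(\delta)$ at every lag.

Let $e$ and $e'$ be the residuals obtained by applying the predictors of $\theta$ and $\theta'$ to the same stationary record. They are causal filters of $o$ with geometrically decaying coefficients. Hence each of $\mathbb E[e'_te_{t-j}^\top]$ and $\mathbb E[e'_t\eta_{t-j}^\top]$ differs by $O(\delta)$ between the two plants. Under $\theta'$, both vanish for $j\ge1$. Under $\theta$, the sequences $e$ and $\eta$ are independent and white, and

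$$
e'_t-e_t=\sum_{j\ge1}\big(\phi^e_je_{t-j}+\phi^\eta_j\eta_{t-j}\big),
$$

where $\phi^e,\phi^\eta$ are closed-loop impulse responses. The two expectations then equal $\phi^e_j\Sigma_e$ and $\phi^\eta_j$. Thus $\phi^e_j,\phi^\eta_j=O(\delta)$.

**Step 2: expand the predictors.** Align both plants with $\bar\theta$. By (1), (6) and (7), the difference $\zeta_t=\hat x_t-\xi_t$ satisfies

$$
\zeta_{t+1}=\tilde A\zeta_t+\sigma(\tilde B-\bar B)\eta_t+(L-\bar L)y_{t+1},
$$

and $\hat y_{t+1}=\Theta(\bar F\xi_t+\tilde A\zeta_t+\sigma\tilde B\eta_t)$. From zero initial conditions, it follows that $\hat y_t=\sum_{j\ge1}(a_jy_{t-j}+\sigma b_j\eta_{t-j})$, where

$$
\begin{aligned}
a_j&=\Theta\bar F^{j}\bar L+\Theta\tilde A^{j}(L-\bar L),\\
b_j&=\Theta\bar F^{j-1}\bar B+\Theta\tilde A^{j-1}(\tilde B-\bar B).
\end{aligned} \tag{9}
$$

Regard these sequences as formal power series in the delay operator, so that $\bar F$ need not be stable. We have $e=(I-a)y-\sigma b\eta$, and similarly for $e'$. Therefore

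$$
a-a'=\phi^e(I-a),\qquad \sigma(b-b')=\phi^\eta-\sigma\phi^eb .
$$

Step 1 now yields

$$
\|a_j-a'_j\|+\sigma\|b_j-b_j'\|\lesssim\delta,\qquad 1\le j\le3n. \tag{10}
$$

**Step 3: recover $\Theta$ without the hint.** Let $\pi(z)=\sum_i\pi_iz^i$ be the product of the characteristic polynomials of $\tilde A$ and $\tilde A'$. In $\sum_i\pi_i(a_{i+j}-a'_{i+j})$, the second terms of (9) vanish by Cayley–Hamilton. The same holds for $b$. Taking $1\le j\le n$ gives

$$
(\Theta-\Theta')\,\pi(\bar F)\,\big[\bar F\,\mathcal C(\bar F,\bar L)\quad \sigma\,\mathcal C(\bar F,\bar B)\big]=O(\delta).
$$

By Assumption 1, $\pi(\bar F)$ and $\bar F$ have bounded inverses, and $(\bar F,\bar B)$ is uniformly controllable. Lemma 1 gives

$$
\|\Theta-\Theta'\|\lesssim\frac{\delta}{\sqrt{\lambda(\bar\theta)}+\sigma}. \tag{11}
$$

**Step 4: recover $\tilde B$ and $L$.** Lemma 3 gives $\|\tilde B-\tilde B'\|\lesssim\|h(\theta)-h(\theta')\|$. If $\sigma>0$, there is a second bound. By (6), (9), (10) and $\tilde B'-\bar B=O(r)$,

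$$
\|\Theta\tilde A^{j-1}(\tilde B-\tilde B')\|\lesssim\delta/\sigma+\|\Theta-\Theta'\|+r\|\tilde B-\tilde B'\|,\qquad 1\le j\le n.
$$

For small $r$, observability and (11) give $\|\tilde B-\tilde B'\|\lesssim\delta/\sigma$. In the same way, the coefficients $a_1,\dots,a_n$ give

$$
\|L-L'\|\lesssim\delta+\|\Theta-\Theta'\|+\|\tilde B-\tilde B'\| .
$$

Finally, (6) controls $\tilde A-\tilde A'$. Taking $G=UU'^{-1}$ in the definition of $\Delta$ completes the proof. ∎

The algorithm uses certainty equivalence in doubling epochs. In the spirit of [8], it examines its own estimate to decide whether to probe.

> **Algorithm 1: Adaptive LQG with a hint**
>
> **Input:** $\mathcal U$, an adequate hint $h$, its reported value $\hat h$, and $\varepsilon$.
>
> Set $\mathcal H=\{\theta'\in\mathcal U:\|h(\theta')-\hat h\|\le\varepsilon\}$ and $\xi_0=0$. Choose any $\hat\theta_0\in\mathcal H$.
>
> For $k=0,1,2,\dots$, with $N_k=2^k$:
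>
> 1. If $\lambda(\hat\theta_k)<N_k^{-1/2}$ or $\varepsilon^2>N_k^{-1/2}$, set $\sigma_k=N_k^{-1/4}$. Otherwise set $\sigma_k=0$.
> 2. Run the experiment $(\hat\theta_k,\sigma_k)$ for $N_k$ steps.
> 3. Form the sample autocovariances $\hat\gamma$ of this epoch, normalized by $N_k$.
> 4. Let $\hat\theta_{k+1}$ be a measurably chosen minimizer of $\|\gamma(\theta')-\hat\gamma\|$ over $\theta'\in\mathcal H$.

Define

$$
\Psi_T(\lambda)=\int_0^{\sqrt T}\frac{ds}{1+\lambda s},\qquad 
\Phi_T(\lambda,\varepsilon)=\Psi_T(\lambda)+\min\{\varepsilon^2T,\sqrt T\}.
$$

Thus $\Psi_T(\lambda)=\lambda^{-1}\log(1+\lambda\sqrt T)$ for $\lambda>0$, and $\Psi_T(0)=\sqrt T$.

**Theorem 1 (Upper bound).** *Under Assumption 1, for every adequate hint, every $\theta\in\mathcal U$, every $\varepsilon\ge0$, every $\hat h$ within $\varepsilon$ of $h(\theta)$ and every $T\ge n$, Algorithm 1 satisfies*

$$
\mathrm{Reg}_T\lesssim\Phi_T(\lambda(\theta),\varepsilon).
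$$

*Proof.* Epoch $k$ starts at $t_k=2^k-1$. Let $\mathbb E_k$ denote expectation given everything that precedes its first input. Put $\Delta_k=\Delta(\theta,\hat\theta_k)$ and $\delta_k=\|\gamma(\hat\theta_{k+1})-\gamma(\theta)\|$, with $\gamma$ computed for experiment $k$.

**Step 1: sampling error.** During the epoch,

$$
\chi_t=\chi^{\rm s}_t+\mathcal A^{t-t_k}(\chi_{t_k}-\chi^{\rm s}_{t_k}),
$$

where $\chi^{\rm s}$ is a conditionally stationary Gaussian solution driven by the same noise. Its covariances decay geometrically. Its sample autocovariances therefore have bias $O(1/N_k)$ and, by the Gaussian fourth-moment formula, variance $O(1/N_k)$. The transient changes them by $O((1+\|\chi_{t_k}\|^2)/N_k)$ in conditional root mean square. Since $\theta\in\mathcal H$, we have $\delta_k\le2\|\hat\gamma-\gamma(\theta)\|$. Hence

$$
\mathbb E_k\delta_k^2\lesssim N_k^{-1}+\|\chi_{t_k}\|^4N_k^{-2}. \tag{12}
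$$

**Step 2: parameter error.** Set

$$
\omega_k=\min\{1/\lambda(\hat\theta_k),\sqrt{N_k}\}+\min\{\varepsilon^2N_k,\sqrt{N_k}\},
$$

so that $1\lesssim\omega_k\le2\sqrt{N_k}$. In a probing epoch, $\sigma_k^{-2}=\sqrt{N_k}\le\omega_k$. In any other epoch, $\omega_k=1/\lambda(\hat\theta_k)+\varepsilon^2N_k$. In both cases, $N_k\sigma_k^2\le\omega_k$, and Lemma 4 gives $\Delta_{k+1}^2\lesssim\omega_k(\delta_k^2+1/N_k)$. By (12) and the fourth-moment bound,

$$
\mathbb E\Delta_{k+1}^2\lesssim \mathbb E\omega_k/N_k\lesssim N_k^{-1/2}. \tag{13}
$$

Write $\lambda=\lambda(\theta)$. By (8),

$$
\lambda\min\{1/\lambda(\hat\theta_k),\sqrt{N_k}\}\lesssim1+\sqrt{N_k}\,\Delta_k^2 .
$$

The right side has bounded expectation by (13). Therefore

$$
\mathbb E\omega_k\lesssim\min\{1/\lambda,\sqrt{N_k}\}+\min\{\varepsilon^2N_k,\sqrt{N_k}\}. \tag{14}
$$

**Step 3: control error.** Let $G$ attain $\Delta_k$. The recursion for $\xi$ in (7) is the Kalman filter of $\hat\theta_k$, so

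$$
G\xi_{t+1}-\hat x_{t+1}=\tilde A(G\xi_t-\hat x_t)+O\big(\Delta_k(\|\chi_t\|+\|\chi_{t+1}\|)\big).
$$

Also, $K^\star(\hat\theta_k)G^{-1}=K^\star(\theta)+O(\Delta_k)$. Within the epoch we thus have

$$
\|\tilde u_t\|\lesssim\rho^{t-t_k}\big(\|\xi_{t_k}\|+\|\hat x_{t_k}\|\big)+\Delta_k\sum_{j=t_k}^t\rho^{t-j}\|\chi_j\|+\sigma_k\|\eta_t\| .
$$

Here $\Delta_k$ is bounded and $\mathbb E_k\|\chi_j\|^2\lesssim1+\rho^{j-t_k}\|\chi_{t_k}\|^2$. So the epoch contributes $O(1+N_k\mathbb E\Delta_k^2+\mathbb E\omega_k)$ to $\mathcal D_T$. By (13),

$$
\mathcal D_T\lesssim\sum_{k:\,2^k\le T}\mathbb E\omega_k .
$$

The first term of (14) is at most a constant times the integral of $1/(1+\lambda s)$ over $[2^{(k-1)/2},2^{k/2}]$. The second terms sum to $O(\min\{\varepsilon^2T,\sqrt T\})$. Lemma 2 finishes the proof. ∎

**Discussion:** In the aligned basis, the unknowns form three blocks. The hint supplies $\tilde B$. The innovations reveal $\Theta$ at a rate set by $\lambda$, and $L$ then follows. Treating the reported filter as exact and bounding the resulting bias would give an error bound of order $(\delta+\varepsilon)/\sqrt\lambda$. Step 3 of Lemma 4 avoids this loss by removing the uncertain filter modes before the ill-conditioned matrix is inverted.

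## IV. Lower Bounds

Constants in this section may also depend on $r$. For a vector field $X$ on the space of plants, $Xg$ denotes the derivative of $g$ along $X$, with the recorded inputs and outputs held fixed. We write $\dot K=XK^\star$ and $\mathcal C=\mathcal C(M,L)$. We use two families of fields.

**Moving the plant without moving the filter.** The tuple $(\tilde A,\tilde B,L,\Omega,\Sigma_e)$ is a smooth coordinate system. It has the same dimension as $\theta$, and it determines $\Theta$, hence $(A,B,C)$, and then

$$
\tilde\Sigma=\Omega^{-1}+\Sigma_\nu,\qquad V=\Sigma_e-C\tilde\Sigma C^\top,\qquad W=\tilde\Sigma-A\Omega^{-1}A^\top .
$$

For a symmetric matrix $Z$, let $X_Z$ move $\Omega$ with velocity $Z$ and fix the other coordinates. Then $\Pi_p$ is constant along $X_Z$, and

$$
X_Z\hat x_t=0,\qquad X_Z\hat y_t=\Sigma_eL^\top Zs_t . \tag{15}
$$

**Moving the plant without moving the closed loop.** The second family adapts the perturbation of [6], [7]. In the coordinates $(A,B,C,\tilde\Sigma,V)$, let $X^E$ move $(A,B)$ with velocity $(-EK^\star,E)$ and fix the rest, where $E\in\mathbb R^{n_x\times n_u}$. Then $L$ and $\Sigma_e$ are fixed, $X^E\hat x_0=0$, and

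$$
X^E\hat x_{t+1}=\tilde A\,X^E\hat x_t+(I-LC)E\tilde u_t,\qquad 
X^E\hat y_{t+1}=C(A\,X^E\hat x_t+E\tilde u_t). \tag{16}
$$

A direction that is hard to identify causes regret only if it changes the optimal input on states that are visited. For the first family, this follows from a positivity property of the Kalman gain.

**Lemma 5 (Sensitivity).**

1. *If $\lambda(\theta_0)>0$, then some $X_Z$ has $\dot K\mathcal C\ne0$ at $\theta_0$.*
2. *If $\mathcal C$ has rank $n-1$ at $\theta_0$, with unit left null vector $f$, then the same holds with $Z=af^\top+fa^\top$ for some vector $a$.*
3. *Along $X^E$, we have $\dot K=-H^{-1}E^\top PM$.*

*Proof.* Put $P^\circ=P-C^\top QC\succeq0$ and $Y=\Upsilon^\top P\Upsilon$. The control Riccati equation becomes

$$
Y=\Theta^\top Q\Theta+\Upsilon^\top P^\circ\Upsilon,\qquad 
P^\circ=K^{\star\top}RK^\star+F^\top YF,\qquad 
RK^\star+\tilde B^\top YF=0 .
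$$

Differentiate along $X_Z$. By the third equation, the terms in $\dot K$ cancel from the derivative of the second. Set

$$
\hat M=F\Upsilon=\Upsilon^{-1}M\Upsilon,\qquad \Lambda=L\Sigma_e(Q\Theta+L^\top P^\circ\Upsilon).
$$

We obtain

$$
\dot Y=\sum_{j\ge0}(\hat M^\top)^j(Z\Lambda+\Lambda^\top Z)\hat M^j,\qquad 
\dot K=-H^{-1}\tilde B^\top\dot YF . \tag{17}
$$

Since $\Upsilon=I+\Sigma_\nu\Omega$ and $L\neq0$,

$$
\operatorname{Tr}\Lambda=\operatorname{Tr}(L\Sigma_eQ\Sigma_eL^\top\Omega)+\operatorname{Tr}(\Sigma_\nu P^\circ)+\operatorname{Tr}(\Sigma_\nu P^\circ\Sigma_\nu\Omega)>0. \tag{18}
$$

For item 1, (18) gives a complex left eigenvector $g^*\Lambda=\mu g^*$ with $\operatorname{Re}\mu>0$. Take $Z=\operatorname{Re}(gg^*)$, which is nonzero and positive semidefinite. Then $Z\Lambda+\Lambda^\top Z=2(\operatorname{Re}\mu)Z$. If $\dot K=0$, then $\tilde B^\top\dot Y\tilde B=0$, so $Z\hat M^j\tilde B=0$ for all $j$. This is impossible, because $(\hat M,\tilde B)$ is similar to the controllable pair $(M,B)$. As $\mathcal C$ has full row rank, $\dot K\mathcal C\neq0$.

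For item 2, the range of $\mathcal C$ is the $M$-invariant hyperplane $f^\perp$. Thus $f^\top L=0$ and $f^\top M=\mu f^\top$ for some $\mu\in(-1,1)$. It follows that $f^\top\Lambda=0$ and $f^\top\hat M=f^\top F=\mu f^\top$. For $x\in f^\perp$, (17) reduces to

$$
\dot Kx=-H^{-1}B^\top f\cdot a^\top\Lambda(I-\mu\hat M)^{-1}Fx .
$$

Controllability gives $B^\top f\ne0$, and $(I-\mu\hat M)^{-1}F$ maps $f^\perp$ onto itself. If $\Lambda$ vanished on $f^\perp$, which contains its range, then $\Lambda^2=0$, contradicting (18). So a suitable $a$ exists.

For item 3, note that $X^EM=B\dot K$. Differentiate $P=C^\top QC+K^{\star\top}RK^\star+M^\top PM$ and use $RK^\star+B^\top PM=0$ to obtain $X^EP=0$. Differentiating the latter identity then gives $H\dot K+E^\top PM=0$. ∎

The following is a van Trees argument [20]. The idea of bounding Fisher information by regret is taken from Ziemann and Sandberg [15].

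**Lemma 6 (Information inequality).** *Let $\mathcal B\subset\mathcal U$ be a ball of radius $d\le1$. Draw $\theta$ with density $\psi^2$, where $\psi$ is a fixed smooth bump rescaled to $\mathcal B$. Let $\mathcal D$ be the average of $\mathcal D_T$ under this prior.*

*Let $X$ be a smooth field on $\mathcal B$ with $C^1$ norm $O(1)$, such that $X\Sigma_e=0$ and $\|\dot K\mathcal C\|\gtrsim1$. Suppose that the reported value $\hat h$ is constant along the trajectories of $X$. Suppose also that, for some $\alpha\ge0$ and all $t<T$,*

$$
\|X\hat x_t\|\lesssim\sum_{j<t}\rho^{t-j}\|\tilde u_j\|,\qquad 
\mathbb E\sum_{j\le t}\|X\hat y_j\|^2\lesssim\alpha t+\mathcal D . \tag{19}
$$

*Then*

$$
\mathcal D\gtrsim\sum_{t=n}^{T-1}\frac1{d^{-2}+\alpha t+\mathcal D}.
$$

*Proof.* Expectations include the prior. Assume $\mathcal D<\infty$, and put $I_t=d^{-2}+\alpha t+\mathcal D$ and $\beta_t=(\mathbb E\|\tilde u_t\|^2)^{1/2}$.

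Given the seed, $(y_0,\dots,y_t)$ has density $\mathsf p_\theta=\prod_{j\le t}\mathcal N(y_j;\hat y_j,\Sigma_e)$. For a fixed seed and fixed outputs, the inputs are constant along $X$, because $\hat h$ is. Define

$$
\mathcal S=\frac{X(\mathsf p_\theta\psi^2)}{\mathsf p_\theta\psi^2}+\operatorname{div}X
=\sum_{j\le t}e_j^\top\Sigma_e^{-1}X\hat y_j+\frac{2X\psi}{\psi}+\operatorname{div}X .
$$

The sum has orthogonal terms, and $\int(X\psi)^2\lesssim d^{-2}$. Hence $\mathbb E\mathcal S^2\lesssim I_t$.

Let $g=\dot K\hat x_t/(1+\|\dot K\hat x_t\|^2)^{1/2}$, so that $\|g\|\le1$. By (2) and (19), $\mathbb E\|Xg\|^2\lesssim1+\mathcal D\le I_t$. Integration by parts along $X$ gives

$$
\mathbb E[X(g^\top\tilde u_t)]=-\mathbb E[g^\top\tilde u_t\,\mathcal S].
$$

This step requires smoothness only along the trajectories of $X$, and the preceding bounds make every term integrable. Since $X\tilde u_t=-\dot K\hat x_t-K^\star X\hat x_t$, Cauchy–Schwarz yields

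$$
\mathbb E[g^\top\dot K\hat x_t]\lesssim\beta_t\sqrt{I_t}+\sum_{j<t}\rho^{t-j}\beta_j .
$$

The left side is $\mathbb E\,\varphi(\dot K\hat x_t)$ for the Lipschitz function $\varphi(z)=\|z\|^2/(1+\|z\|^2)^{1/2}$. Given $\theta$, the first sum in (2) is Gaussian. For $t\ge n$, its covariance dominates a constant multiple of $\mathcal C\mathcal C^\top$. As $\|\dot K\mathcal C\|\gtrsim1$, the left side is at least a positive constant minus $O(\sum_{j<t}\rho^{t-j}\beta_j)$.

Combine the two bounds, square, and divide by $I_t\ge1$. This gives $1/I_t\lesssim\sum_{j\le t}\rho^{t-j}\beta_j^2$. Summing over $t$ proves the claim. ∎

**Theorem 2 (Lower bound).** *Suppose Assumption 1 holds and $\operatorname{rank}\mathcal C(M,L)\ge n-1$ at $\theta_0$. There are constants $\kappa,T_0>0$ with the following property. Let $\|\theta_1-\theta_0\|\le r/2$, $T\ge T_0$ and $\varepsilon\ge0$. For every learner, even one that knows $\theta_1$ and $T$, there are a plant $\theta\in\mathcal U$ and a reported projector $\hat\Pi$ such that*

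$$
\|\theta-\theta_1\|\le\kappa\big(\sqrt{\lambda(\theta_1)}+T^{-1/4}\big),\qquad \|\hat\Pi-\Pi_p(\theta)\|\le\varepsilon,
$$

*and*

$$
\mathrm{Reg}_T\gtrsim\Phi_T(\lambda(\theta),\varepsilon)\asymp\Phi_T(\lambda(\theta_1),\varepsilon).
$$

*Proof.* Let $\mathcal B$ be the ball around $\theta_1$ of radius $d=\kappa(\sqrt{\lambda(\theta_1)}+T^{-1/4})$. The function $\underline\sigma(\mathcal C)$ is Lipschitz. By Lemma 1, we can fix $\kappa$ so small that $\mathcal B\subset\mathcal U$ and $\lambda(\theta)+T^{-1/2}\asymp d^2$ on $\mathcal B$. The integral defining $\Psi_T$ then shows that $\Psi_T(\lambda(\theta))\asymp\Psi_T(d^2)$ on $\mathcal B$. We treat the two terms of $\Phi_T$ separately.

**The reachability term.** Report the exact projector, and use a field $X_Z$.

If $\lambda(\theta_0)>0$, then $d\asymp1$. Take $Z$ from item 1 of Lemma 5. Equations (2) and (15) give (19) with $\alpha=d^2$.

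Otherwise, let $f_1$ be a unit vector minimizing $\|f_1^\top\mathcal C\|$ at $\theta_1$. By the rank assumption, $f_1$ is within $O(r)$ of $f$ after a choice of sign. Take $Z=af_1^\top+f_1a^\top$, with $a$ from item 2 of Lemma 5. On $\mathcal B$, Lemma 1 gives $\|f_1^\top M^jL\|\lesssim d\rho^j$. Since $s_t=\hat x_t-Ly_t$, (15) implies

$$
\|X_Z\hat y_t\|\lesssim|f_1^\top\hat x_t|+d\big(\|\hat x_t\|+\|y_t\|\big).
$$

By (2), the second moment of the right side is $O(d^2+\sum_{j<t}\rho^{t-j}\mathbb E\|\tilde u_j\|^2)$. So (19) again holds with $\alpha=d^2$.

In both cases, $\|\dot K\mathcal C\|\gtrsim1$ on $\mathcal B$ by continuity, provided $r$ is small. Put $x=d^2\mathcal D$ and $\tau=d^2\sqrt T\ge\kappa^2$. For $T\ge2n$, Lemma 6 and comparison with an integral give

$$
x\gtrsim\log\Big(1+\frac{\tau^2}{1+x}\Big).
$$

If $x\le\tau$, then $1+x\lesssim\tau$, and so $x\gtrsim\log(1+\tau)$. If $x>\tau$, the same conclusion is immediate. Hence $\mathcal D\gtrsim\Psi_T(d^2)$.

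**The accuracy term.** Suppose $\varepsilon>0$. Use the ball around $\theta_1$ of radius $d'=\kappa\min\{\varepsilon,T^{-1/4}\}$, and report the constant $\hat\Pi=\Pi_p(\theta_1)$. For small $\kappa$, this report is $\varepsilon$-accurate on the whole ball.

Choose $E$ with $E^\top PML\ne0$ at $\theta_0$. By (16) and item 3 of Lemma 5, Lemma 6 applies to $X^E$ with $\alpha=0$. It gives $\mathcal D(d'^{-2}+\mathcal D)\gtrsim T$, and therefore $\mathcal D\gtrsim\min\{\varepsilon^2T,\sqrt T\}$.

**Conclusion.** Use the construction belonging to the larger term. Some plant in its ball has $\mathcal D_T\gtrsim\Phi_T$. Since $\Phi_T\gtrsim\log T$, the additive constant in Lemma 2 is absorbed for $T\ge T_0$. ∎

**Discussion:** Theorems 1 and 2 put a price on both hypotheses of [5]. With an exact projector, the regret is logarithmic precisely when the optimal loop satisfies the reachability condition. The improvement over $\sqrt T$ begins only at horizons of order $\lambda^{-2}$.

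The required accuracy also has two thresholds. A projector with error of order $T^{-1/4}$ or larger does not change the order of the regret. In particular, no method that learns the projector while controlling, as proposed in [5], can improve on $\sqrt T$. A projector with $\varepsilon^2\lesssim\Psi_T(\lambda)/T$ is as good as the exact one.

Theorem 2 reveals the whole projector, whereas Theorem 1 can work with much less. We now show that no further compression is possible.

**Theorem 3 (Minimal side information).** *Suppose Assumption 1 holds and $\lambda(\theta_0)>0$. There is a hint with $n_un_x$ real components whose exact value yields $\mathrm{Reg}_T\lesssim\log(1+T)$ on $\mathcal U$. For every hint with fewer components, every learner given its exact value has $\sup_{\theta\in\mathcal U}\mathrm{Reg}_T\gtrsim\sqrt T$ for all large $T$.*

*Proof.* The first claim follows from item 2 of Lemma 3 and Theorem 1.

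Let $h$ have fewer than $n_un_x$ components. At each plant, the linear map $E\mapsto X^Eh$ has a nontrivial kernel. Choose a ball in the interior of $\mathcal U$ on which its rank is maximal, and hence constant. On a smaller ball, there is a smooth unit-norm choice $E(\theta)$ in the kernel.

The hint is constant along $X^{E(\theta)}$. Since $PM\mathcal C$ has full row rank, item 3 of Lemma 5 gives $\|\dot K\mathcal C\|\gtrsim1$. By (16), Lemma 6 applies with fixed $d$ and $\alpha=0$. Thus $\mathcal D(1+\mathcal D)\gtrsim T$, and Lemma 2 completes the proof. ∎

**Remark 1 (The assumptions are generic).** Almost every plant is controllable and observable. Such a plant is a rational function of $(M,E,C,\tilde\Sigma,V)$, where $E=PB$. Indeed, $P$ solves the linear equation $P=C^\top QC+M^\top(P+ER^{-1}E^\top)M$, and then $B=P^{-1}E$ and $A=M+BR^{-1}E^\top M$. Hence $\det A$, $\det(\mathcal C\mathcal C^\top)$ and the resultant of the characteristic polynomials of $\tilde A$ and $F$ are rational in these variables.

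None of the three vanishes identically. Take $M$ diagonal with distinct entries in $(0,1)$, take $(M,C)$ observable, and take a small generic $E$ of rank one. Then $A$ is invertible. Also, $A-M$ has rank one and no zero entry, so $A$ and $M$ share no eigenvalue. The resultant is therefore nonzero at $\tilde\Sigma=0$, and $\mathcal C$ has full row rank at $\tilde\Sigma=I$.

## V. A Worked Example

We exhibit a plant that satisfies our assumptions and has $\lambda=0$. Take $Q=9$, $R=4$, $V=16$ and

$$
A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad 
B=\begin{bmatrix}0\\1\end{bmatrix},\quad 
C=\begin{bmatrix}1&0\end{bmatrix},\quad 
W=\begin{bmatrix}5&4\\4&5\end{bmatrix}.
$$

Substitution in the Riccati equations gives

$$
P=12I,\quad K^\star=\begin{bmatrix}-\tfrac34&0\end{bmatrix},\quad 
\tilde\Sigma=\begin{bmatrix}16&8\\8&13\end{bmatrix},\quad 
L=\begin{bmatrix}1/2\\1/4\end{bmatrix}.
$$

The characteristic polynomials of $\tilde A$ and $F$ are $z^2+z/4-1/2$ and $z^2+z/4-1/8$. They have no common root, so Assumption 1 holds. Moreover, $ML=L/2$, so $\mathcal C(M,L)$ has rank one. The reachability condition thus fails at the optimum even though $W\succ0$. Near this plant, the optimal regret is of order $\sqrt T$ even with the exact projector.

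Now replace the off-diagonal entries of $\tilde\Sigma$ by $8+32\tau$, for small $\tau\neq0$, and define $W$ by the filter Riccati equation. Then $\det[L\ \ ML]=-\tau/2-\tau^2$, so $\lambda\asymp\tau^2$. The optimal regret is of order

$$
\tau^{-2}\log(1+\tau^2\sqrt T)+\min\{\varepsilon^2T,\sqrt T\}.
$$

Algorithm 1 attains this rate when told only the trace and determinant of $\tilde A$ to accuracy $\varepsilon$.

## VI. Conclusions and Future Work

We determined the order of the optimal regret when the row-space projector of [5] is available, jointly in the horizon, the accuracy and the reachability margin. The projector supplies the $n_un_x$ parameters that optimal feedback hides, and the reachability margin governs how quickly the innovations reveal the rest.

The results are local, and their constants are not explicit. The moment fit in Algorithm 1 is nonconvex, and we make no claim about its running time. It would be useful to know whether a PG update can attain the same regret. The law also remains to be determined when filter and controller poles coincide, when $A$ is singular, or when several directions lose reachability at once. In the last case Theorem 1 still applies, but we have not shown that it is tight.
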